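# A Short Proof of the Regret Bound for Simultaneous Optimistic Optimization with Random Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian and Yu (2016) bound the simple regret of RESOO, which runs simultaneous optimistic optimization (SOO) inside a random low-dimensional subspace. Their proof combines a least-singular-value estimate, the Johnson–Lindenstrauss lemma and the regret theorem for SOO. This paper replaces them with two elementary Gaussian estimates and one count: among the first $k^2$ cells that SOO expands, at least $k$ are near-optimal. The published statement needs a correction, because its search box is too small for its embedding variance, and we give a counterexample. With the scale corrected, we obtain both published inequalities, with the published success probability, for every budget.

## Introduction

**Problem.** Let $f$ be a deterministic function on $\mathcal X=[-1,1]^D$ that attains its maximum $f^*$ at $x^*$. An algorithm evaluates $f$ at $n$ points and returns the best one, $x(n)$. Its *simple regret* is $r_n=f^*-f(x(n))$. When $f$ depends on at most $d$ unknown coordinates, one wants a bound on $r_n$ in which $D$ plays no role.

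**Related Work.** Munos (2011) introduced and analyzed SOO. Wang et al. (2013) used a least-singular-value estimate to show that a Gaussian image of a small box is likely to contain a maximizer. Qian and Yu (2016) joined these results through the Johnson–Lindenstrauss lemma to obtain their Theorem 2, the subject of this paper. Later work treats different algorithms. Al-Dujaili and Suresh (2017) use many embeddings in one tree, Bartlett, Gabillon, and Valko (2019) simplify the analysis by visiting depths sequentially, and Sunkara and Tripathy (2025) learn the subspace. We know of no other proof for RESOO itself.

Several of our steps have earlier sources:

- Munos (2011) showed that a cell preferred to an optimal cell is near-optimal, and counted such cells by packing.
- Requiring smoothness only along one branch of the tree follows Grill, Valko, and Munos (2015).
- Lemma 1 uses the projection argument of Sankar, Spielman, and Teng (2006). Cartis and Otemissov (2020) give the exact law of the shortest preimage.
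- The exponential moment in Lemma 3 is the usual one for random projections (Dasgupta and Gupta 2003).

**Our Contributions.** We give a proof that invokes none of these results. Two steps make it short. First, we count the near-optimal cells that have been expanded, instead of bounding the time needed to reach each depth. This count absorbs the depth limit, so there is no separate case in which the limit binds and no need for large $n$. Second, we control the embedding only in the $4^d$ directions from cell centers to cell corners. No net or matrix norm is needed.

The theorem as printed is false, so we prove it with one parameter corrected. Wang et al. use variance $1$, whereas Qian and Yu keep the same box with variance $1/D$. Enlarging the box by the factor $\sqrt{D/d}$ repairs this, and growth of order $\sqrt D$ is necessary. We also state two conventions that the original proof uses implicitly, and show that both are needed.

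We first fix the algorithm, then prove the bound, and end with the counterexamples.

## Simultaneous Optimistic Optimization

SOO maximizes a function $g$ on $\mathcal Y=[-R,R]^d$ by growing a tree of boxes, called *cells*. The root is $\mathcal Y$ and has depth $0$. The *value* of a cell is $g$ at its center. To *expand* a leaf is to cut it into $K\ge2$ equal parts along a longest side and evaluate the parts. Hence

$$\text{every half-side of a depth-}h\text{ cell equals } RK^{-\lfloor h/d\rfloor}\text{ or }RK^{-\lceil h/d\rceil}.\tag{1}$$

Let $t$ be the number of expansions so far. SOO works in *sweeps*. A sweep visits the depths $0,1,2,\dots$ of the tree, up to $h_{\max}(t)=\sqrt t$. At each depth that has leaves it expands a best one, unless it has already expanded a cell of larger value in the same sweep.

Our proof allows the limit to be read once per sweep or at every step, and to be rounded either way. (For $K=2$ it must be rounded up, or the search stalls at $t=3$.) A run with budget $m$ stops after $T$ expansions, when $1+KT\ge m$. In particular, $T+1\ge m/K$.

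## RESOO

RESOO makes $M$ independent runs, each with budget $n/M$, and returns the best point found. A run draws $A\in\mathbb R^{D\times d}$ with independent $\mathcal N(0,\sigma^2)$ entries and applies SOO to

$$g(y)=f(P_{\mathcal X}(Ay)),\qquad y\in\mathcal Y,$$

where $P_{\mathcal X}$ clips each coordinate to $[-1,1]$. Rescaling $y$ shows that the law of the queries depends on $\sigma$ and $R$ only through $\sigma R$. Fix $\eta\in(0,1)$. The printed parameters are $\sigma^2=1/D$ and $R=d/\eta$. The corrected scale is $\sigma R=\sqrt d/\eta$.

**DEFINITION 1 (Effective Coordinates)**
*A set $I$ of $d_e$ coordinates is effective if $f(x)$ depends only on $x_I$.*

We assume that such a set exists with $d_e\le d$. This is the hypothesis of Lemma 2 of Qian and Yu, on which their theorem rests, that the effective subspace is spanned by basis vectors. Let $B\in\mathbb R^{d_e\times d}$ consist of the rows of $A$ indexed by $I$, and put $z=x^*_I$. All norms are Euclidean, so $\|z\|\le\sqrt d$.

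**LEMMA 1**
*If $\sigma R\ge\|z\|/\eta$, then with probability at least $1-4\eta/5$ there is $y^*\in\mathcal Y$ with $By^*=z$.*

*Proof.* If $z=0$, take $y^*=0$. Otherwise extend $q_1=z/\|z\|$ to an orthonormal basis $q_1,\dots,q_{d_e}$. The vectors $b_i=B^\top q_i$ are independent $\mathcal N(0,\sigma^2I_d)$. Since $d_e-1<d$, we can choose a unit vector $u$ orthogonal to $b_2,\dots,b_{d_e}$ and depending only on them. Then $Bu=\xi q_1$, where $\xi=\langle b_1,u\rangle\sim\mathcal N(0,\sigma^2)$.

The point $y^*=\|z\|u/\xi$ satisfies $By^*=z$, and $\|y^*\|\le R$ whenever $|\xi|\ge\sigma\eta$. Bounding the Gaussian density by its maximum gives $\Pr(|\xi|<\sigma\eta)\le\sqrt{2/\pi}\,\eta<4\eta/5$. ■

## Theoretical Study

Let $\ell(x,x')=\|x-x'\|^\alpha$ with $\alpha>0$. The assumptions are those of Qian and Yu, except that we need the first at only one maximizer.

**ASSUMPTION 1 (Smoothness)**
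*For some $L>0$ and all $x\in\mathcal X$, $f^*-f(x)\le L\,\ell(x^*,x)$.*

**ASSUMPTION 2 (Cell Size)**
*Each point $y$ of a depth-$h$ cell with center $c$ satisfies $\ell(c,y)\le\delta(h)=C\gamma^h$, where $0<\gamma<1$.*

**ASSUMPTION 3 (Cell Shape)**
*For some $\nu>0$, each depth-$h$ cell contains the open $\ell$-ball of radius $\nu\delta(h)$ about its center.*

Any valid constants may be used. By (1), one choice is

$$C=(K\sqrt d\,R)^\alpha,\qquad\gamma=K^{-\alpha/d},\qquad\nu=(K^2\sqrt d)^{-\alpha}.\tag{2}$$

Fix $\epsilon\ge0$ and write

$$\Lambda=(1+\epsilon)^{\alpha/2}L,\qquad D_0=7d+4\ln(5/\eta).$$

**DEFINITION 2 (Near-optimality)**
*A pair $d_{no}\ge0$, $\widetilde C>0$ is admissible for a run if, for every $0<s\le C$, any family of disjoint open $\ell$-balls of radius $\nu s$ with centers in $\{y\in\mathcal Y: g(y)\ge\sup g-\Lambda s\}$ has at most $\widetilde Cs^{-d_{no}}$ members.*

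The least admissible $d_{no}$ is the near-optimality dimension of $g$. Values are measured here in units of $\Lambda$. This is implicit in the original proof, which applies Munos's bound, stated for smoothness constant $1$, to $g/\Lambda$. The unit affects $\widetilde C$ but not $d_{no}$.

Call a depth-$h$ cell **good** if its value is at least $f^*-\Lambda\delta(h)$. A **good branch** is an infinite path of good cells starting at the root. The whole analysis of SOO is the following lemma.

**LEMMA 2**
*If there is a good branch, then after $T$ expansions the tree contains at least $\sqrt{T+1}$ good cells.*

*Proof.* At any time exactly one cell of the branch is a leaf, and we call it *marked*. We claim that, for $k^2\le T$, at least $k$ of the first $k^2$ expanded cells are good. Adding the final marked leaf then gives $\lfloor\sqrt T\rfloor+1\ge\sqrt{T+1}$ good cells.

The claim holds for $k\le1$ because the root is good. Suppose it holds for some $k\ge1$ and fails for $k+1$. Then exactly $k$ of the first $k^2$ expansions are good, and none of the next $2k+1$ is. During this window the marked leaf does not change. Its depth $h$ is at most $k$, since its $h$ ancestors are good and expanded. So it lies within the depth limit.

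Expansions in the window have depths in $\{1,\dots,k+1\}$. The sweep that made expansion number $k^2$ therefore makes at most $k+1$ more. The next sweep makes at most $k$ at depths up to $h$, so it treats depth $h$ within the window. By the selection rule, it has by then expanded a cell of depth at most $h$ whose value is at least that of the marked leaf. Since $\delta$ decreases, this cell is good, a contradiction. ■

To produce a good branch, we check that $B$ does not stretch any cell too much.

**LEMMA 3**
*If $\sigma^2D_0\le1+\epsilon$, then with probability at least $1-\eta/5$, every point $y$ of every cell satisfies*

$$\|B(y-c)\|^\alpha\le(1+\epsilon)^{\alpha/2}\delta(h),$$

*where $c$ and $h$ are the center and depth of the cell.*

*Proof.* Let $W=\{\pm1,\pm K\}^d$. For $w\in W$, the variable $Z_w=\|Bw\|^2/(\sigma^2\|w\|^2)$ is a sum of $d_e$ independent squared standard Gaussians, so $\mathbb E\,e^{Z_w/4}=2^{d_e/2}$. By Markov's inequality and $4\sqrt2<e^{7/4}$,

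$$\Pr\Big(\max_{w\in W}Z_w>D_0\Big)\le4^d\,2^{d/2}e^{-D_0/4}\le\eta/5.$$

Outside this event, $\|Bw\|\le\sqrt{1+\epsilon}\,\|w\|$ for all $w\in W$. On a cell, the convex function $\|B(y-c)\|$ is largest at a corner $v$. By (1), $v-c$ is a multiple of a vector in $W$. Thus $\|B(y-c)\|\le\sqrt{1+\epsilon}\,\|v-c\|$, and Assumption 2 finishes the proof. ■

**THEOREM 1**
*Let Assumptions 1–3 hold, let $\sigma R\ge\|z\|/\eta$, and let $\sigma^2D_0\le1+\epsilon$. With probability at least $1-\eta^M$, there is a run such that, for every pair $(d_{no},\widetilde C)$ admissible for it and every budget $n\ge M$,*

$$r_n\le(1+\epsilon)^{\frac\alpha2}L\Big(\frac{\widetilde C}{1-\gamma^{d_{no}}}\Big)^{\frac1{d_{no}}}\Big(\frac n{MK}\Big)^{-\frac1{2d_{no}}}\qquad\text{if }d_{no}>0,\tag{3}$$

$$r_n\le(1+\epsilon)^{\frac\alpha2}L\,C\,\gamma^{\sqrt{n/(MK)}\,\min\{1/\widetilde C,\,1\}-1}\qquad\text{if }d_{no}=0.\tag{4}$$

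*In particular, the bounds hold for any pair that is admissible for all runs.*

*Proof.* The events of Lemmas 1 and 3 both occur in a given run with probability at least $1-\eta$. By independence, they both occur in some run with probability at least $1-\eta^M$. Fix such a run.

For $y\in\mathcal Y$, let $x$ agree with $P_{\mathcal X}(Ay)$ on $I$ and with $x^*$ elsewhere. Then $f(x)=g(y)$. Clipping moves no coordinate of $By$ away from the corresponding coordinate of $z$, so

$$f^*-g(y)\le L\|x^*-x\|^\alpha\le L\|z-By\|^\alpha=L\|B(y^*-y)\|^\alpha.$$

Hence $\sup g=g(y^*)=f^*$. Taking $y$ to be a center and using Lemma 3, we see that every cell containing $y^*$ is good. So there is a good branch.

Let $H$ be the largest depth of a good cell in the final tree. Then $r_n\le\Lambda\delta(H)$. Cells of the same depth $h$ contain disjoint balls of radius $\nu\delta(h)$ about their centers, so at most $\widetilde C\delta(h)^{-d_{no}}$ of them are good. Lemma 2 now gives

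$$\sqrt{\frac n{MK}}\le\sqrt{T+1}\le\widetilde C\sum_{h=0}^H\delta(h)^{-d_{no}}.$$

If $d_{no}>0$, the right side is at most $\widetilde C\delta(H)^{-d_{no}}/(1-\gamma^{d_{no}})$, which yields (3). If $d_{no}=0$, it equals $\widetilde C(H+1)$, which yields (4). ■

**The published inequalities.** Keep the published variance $\sigma^2=1/D$ and take $R=\sqrt{dD}/\eta$. Theorem 1 applies to every $\epsilon\ge0$ once $D\ge D_0$. This replaces the hypothesis $D\in\Omega(\epsilon^{-2})$, whose constant in the original depends on an unspecified number of embedded points.

Inequality (4) is exactly the second bound of Qian and Yu. Their first bound, stated for large $n$, is (3) with an extra factor $C^{(d_{no}+1)/d_{no}}$. Assumption 2 at the root gives $C\ge(\sqrt dR)^\alpha>1$, so (3) implies it. The same holds with the printed box unchanged whenever $\|z\|\le d/\sqrt D$.

**The published orders.** The choice $\sigma^2=1/D_0$, $R=\sqrt{dD_0}/\eta$ has the same product $\sigma R$, so it describes the same algorithm. In these coordinates Theorem 1 needs no condition on $D$. Adding ineffective coordinates changes neither the law of $g$ nor the bounds. By (2) we may take $C=(K^2d^2D_0/\eta^2)^{\alpha/2}$.

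Fix $\eta$, and suppress the same factors as Qian and Yu, including $(\widetilde C/(1-\gamma^{d_{no}}))^{1/d_{no}}$. Then (3) and (4) become

$$r_n\in\mathcal O\big(n^{-1/(2d_{no})}\big)\quad\text{and}\quad r_n\in\mathcal O\big(d^{3\alpha/2}\,\widetilde\gamma^{\sqrt n}\big),\qquad\widetilde\gamma=\gamma^{\min\{1/\widetilde C,1\}/\sqrt{MK}}.$$

These imply the published orders for fixed $\eta$. We do not claim the printed prefactor $(\eta^{-1}d^3)^{\alpha/2}$ uniformly as $\eta\to0$. It stands for $C$, and the printed box already forces $C\ge(\eta^{-2}d^3)^{\alpha/2}$.

## Counterexamples

The proof above does not use this section. The examples show why the correction and the two conventions are needed.

**PROPOSITION 1**
*For $f(x)=x_1$, with probability at least $1-2Md\sigma R$, RESOO has $r_n\ge1/2$ for all $n$.*

*Proof.* On $\mathcal Y$ we have $[Ay]_1\le R\sum_j|A_{1j}|$, and the right side has mean at most $d\sigma R$. By Markov's inequality it is below $1/2$ in all $M$ runs with the stated probability. Every evaluated value is then below $1/2$, while $f^*=1$. ■

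This function satisfies Assumption 1 with $L=\alpha=d_e=1$. For the printed parameters, the probability is at least $1-2Md^2/(\eta\sqrt D)$, which tends to $1$ as $D$ grows. The published bounds tend to $0$ as $n$ grows. So the printed theorem fails, and variance $1/D$ requires $R\in\Omega(\sqrt D)$.

**Effective coordinates.** An arbitrary effective subspace does not suffice, a difficulty with clipping also discussed by Letham et al. (2020). Take $f(x)=\sum_ix_i$ and $d=M=1$. With probability $1-2^{1-D}$, the entries of $A$ have both signs. Every query then has a nonpositive coordinate, so $r_n\ge1$ for all $n$, $\sigma$ and $R$.

**The unit in Definition 2.** Take $d=M=\alpha=1$, a large $n$, and $f(x)=-L\min\{|x_1-a|,n^{-2}\}$. All observed values are equal until a query has $|x_1-a|<n^{-2}$. Averaging over $a\in[-1/2,1/2]$ gives an $a$ for which $r_n/L=n^{-2}$ with probability $1-\mathcal O(1/n)$, whatever $L$ is.

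Once $L\nu>\max\{1/|B|,Rn^2\}$, every set $\{g\ge\sup g-s\}$ has diameter below $2\nu s$. Without the factor $\Lambda$, the pair $(0,2)$ would therefore be admissible with probability tending to $1$ as $L\to\infty$. Then (4) would make $r_n/L$ exponentially small in $\sqrt n$, a contradiction.

## Conclusion

At the corrected scale, the regret bound for RESOO follows from two facts. A Gaussian embedding has a good branch with probability at least $1-\eta$, and a good branch forces SOO to find $\sqrt{T+1}$ good cells in $T$ expansions. As in the original theorem, the near-optimality constants belong to the embedded function $g$. Bounding them in terms of $f$ alone is a separate question.
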